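# Constant-Factor Bounds for Experimental Design at Every SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Bayesian A- and E-optimal design weaken as the signal-to-noise ratio (SNR) grows, or require a budget comparable to the dimension. This paper removes both restrictions for coordinate measurements under walk-summable priors, a class that contains all attractive, strictly diagonally dominant, and tree-structured Gaussian fields. A deterministic polynomial-time algorithm respects the budget exactly and brings the estimation error within an absolute constant of the optimum. The constant is the same for every SNR, dimension, budget, and unitarily invariant norm of the error covariance. The proof replaces each experiment by one of bounded effective SNR. It gives constant-factor approximations for leader selection and for maximizing the smallest eigenvalue of a grounded Laplacian. Dropping either walk-summability or the restriction to coordinate measurements makes every polynomial factor NP-hard.

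## 1 Introduction

Choosing $k$ measurements so as to minimize a posterior error is the common core of sensor placement, graph signal sampling, and leader selection. The error is usually measured by the trace of its covariance (A-optimality) or by the largest eigenvalue (E-optimality). Chamon and Ribeiro [1] showed that both criteria are approximately supermodular and obtained guarantees for greedy design that are strongest at low SNR. They asked whether structure other than a small SNR can support such guarantees.

High SNR is where the choice of experiments can change the error by orders of magnitude. A useful guarantee must then compare the remaining error with the optimal remaining error. It should also respect the budget, since one extra experiment can change the optimum by an arbitrary factor. To our knowledge, no constant ratio of this kind was known for either criterion, even when the prior precision is a graph Laplacian. For walk-summable priors and coordinate measurements, we prove the following.

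1. For every unitarily invariant norm of the error covariance, a design with at most $k$ experiments whose error is within an absolute constant of the optimum can be found in polynomial time (Theorem 1). For E-optimality, the constant $530$ suffices (Theorem 2).
2. With $O(k/\epsilon^2)$ experiments, the error is within $1+\epsilon$ of that of the best design of size $k$ (Theorem 3).
3. For E-optimality, no ratio below $3/2$ is possible unless P = NP. No polynomial ratio is possible for any norm if the prior is arbitrary, or if experiments may measure the difference of two coordinates (Proposition 2).

The constants are not optimized, and the one in Theorem 1 is very large. The results determine the order of approximability and are not meant as numerical certificates.

**Notation.** We write $e_v$ for a coordinate vector, $\mathbf 1_{\mathcal S}$ for an indicator vector, and $\preceq$ for the positive semidefinite (PSD) order. Absolute values, products, and inequalities of vectors are entrywise. The *comparison matrix* $\bar X$ of $X$ has the same diagonal as $X$ and off-diagonal entries $-|X_{uv}|$.

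## 2 Optimal experimental design

Let $\theta\in\mathbb R^p$ have prior covariance $R_\theta\succ0$. Each experiment $j$ in a finite pool $\mathcal E$ returns the coordinate $\theta_{v(j)}$ plus independent noise of precision $\gamma_j\in(0,\infty]$. The target is $H\theta$, where $H$ is diagonal and may have zeros on its diagonal. The best affine estimator based on a design $\mathcal D\subseteq\mathcal E$ has error covariance

$$K(\mathcal D)=H\Big[R_\theta^{-1}+\sum_{j\in\mathcal D}\gamma_j\,e_{v(j)}e_{v(j)}^T\Big]^{-1}H^T,$$

understood as a limit when some $\gamma_j=\infty$. Designs with repetitions are covered by placing $k$ copies of each experiment in the pool.

Let $\Phi$ be a unitarily invariant norm, scaled so that $\lambda_{\max}\le\Phi\le\operatorname{Tr}$ on PSD matrices. The problem is

$$\mathrm{OPT}=\min_{|\mathcal D|\le k}\Phi\big(K(\mathcal D)\big).\tag{P}$$

The trace and the spectral norm give the A- and E-criteria, and the Schatten norms interpolate between them. We assume that the data are rational and that $\Phi$ can be evaluated to any given number of bits in polynomial time.

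**Definition 1** ([2]). The prior is *walk-summable* if the comparison matrix of $R_\theta^{-1}$ is positive definite.

The prior is walk-summable throughout, except where stated otherwise. No bound is placed on its condition number or on the $\gamma_j$. It is convenient to restate the problem so that every experiment pins one vertex of a network.

**Proposition 1** (Network form). *One can compute a vertex set $\mathcal V\supseteq\mathcal E$, a symmetric diagonally dominant matrix $Y$ with $\bar Y\succ0$, and $M=\operatorname{diag}(\mu)\succeq0$ such that, up to signs and zero rows and columns,*

$$K(\mathcal D)=M^{1/2}G_{\mathcal D}M^{1/2}.$$

*Here $G_{\mathcal D}$ is the inverse of the principal submatrix of $Y$ on $\mathcal V\setminus\mathcal D$, padded with zeros.*

*Proof.* See Appendix A.

Write $Q(f)=f^TYf$ and $\|f\|_M^2=f^TMf$, and let $X_{\mathcal D}$ be the space of vectors that vanish on $\mathcal D$. Then

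$$b^TK(\mathcal D)b=\max_{0\ne f\in X_{\mathcal D}}\frac{(b^TM^{1/2}f)^2}{Q(f)}.\tag{1}$$

**Remark 1.** The objectives in [1] subtract the prior error. Even a $1-1/e$ guarantee for such an objective allows a final error of $\Phi(K(\emptyset))/e$, however small OPT is. Such guarantees are informative when the experiments remove little of the prior error, and a ratio for (P) is informative when they remove most of it. Plain greedy search has no bounded ratio for (P). Take the E-criterion with $R_\theta=H=I$, $p=k=3$, common precision $\gamma$, and repetitions. Greedy search may break ties by measuring one coordinate three times, with error $1$ against $1/(1+\gamma)$.

## 3 Effective SNR

Beyond some point, making a measurement more precise helps little, because the error is then governed by the uncertainty of the surrounding coordinates. The next definition locates that point for an error level $\rho>0$.

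**Definition 2** (Capacity and effective SNR). The *capacity* of a vertex $j$ at scale $\rho$ and the *effective SNR* left by a design $\mathcal F$ are

$$c_j=\frac1{[(\bar Y+M/\rho)^{-1}]_{jj}},\qquad \operatorname{snr}(\mathcal F)=\max_{j\in\mathcal E}\,c_j\,[G_{\mathcal F}]_{jj}.$$

Let $s_{\mathcal S}(f)=\sum_{j\in\mathcal S}c_jf_j^2$. This finite penalty can stand in for the hard constraint $f\in X_{\mathcal S}$, with a loss that does not grow with $|\mathcal S|$.

**Lemma 1** (Capping). *For every $\mathcal S\subseteq\mathcal V$ there are vectors $\psi_j$, $j\in\mathcal S$, with the following property. Given any $f$, put $g=\sum_{j\in\mathcal S}f_j\psi_j$, $f^\circ=f-g$, and $s=s_{\mathcal S}(f)$. Then $f^\circ\in X_{\mathcal S}$ and*

$$\|g\|_M^2\le\rho s,\qquad \max_v c_vg_v^2\le s,\qquad Q(f^\circ)\le Q(f)+2\sqrt{s\,Q(f^\circ)}.\tag{2}$$

*In particular, for every $\delta>0$,*

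$$Q(f^\circ)\le(1+\delta)\big[Q(f)+(1+1/\delta)s\big].\tag{3}$$

*Proof.* See Appendix A.

This suggests a relaxation in which some experiments $\mathcal F$ are fixed and the others are taken fractionally, with precision $c_j$. For $x\in\mathbb R_+^{\mathcal E}$, let

$$Q_x(f)=Q(f)+\sum_jx_jc_jf_j^2,$$

and define $K_{\mathcal F}(x)$ by (1) with $X_{\mathcal F}$ and $Q_x$ in place of $X_{\mathcal D}$ and $Q$. Consider the program

$$\mathsf R(\mathcal F,u):\qquad\text{minimize }\ \Phi\big(K_{\mathcal F}(x)\big)\quad\text{subject to }\ x\ge0,\ \ \sum_jx_j\le u.$$

It is convex because matrix inversion is operator convex. The ellipsoid method solves it to any relative accuracy in polynomial time [3]. The loss in rounding it depends only on the effective SNR.

**Lemma 2** (Rounding). *Let $x$ be feasible for $\mathsf R(\mathcal F,u)$, let $t\ge0$ be an integer, and suppose $u\operatorname{snr}(\mathcal F)<\omega(t+1)$. In polynomial time, one can add at most $t$ experiments to $\mathcal F$ and obtain a design with $K(\mathcal D)\preceq(1+\omega)K_{\mathcal F}(x)$.*

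*Proof.* See Appendix A.

The rounding is a greedy A-optimal design whose prior is weakened slightly before each step. It is a one-sided form of the barrier method of [4]; see [5] for a related dimension-free bound.

## 4 Near-optimal experimental design

It remains to bound the effective SNR without wasting any of the budget. We do so by first selecting *anchors*, which are experiments that a good design must essentially make.

**Definition 3** (Stable set). For $0<a<b$, a set $\mathcal F\subseteq\mathcal E$ is *$(a,b)$-stable* at scale $\rho$ if

$$\operatorname{snr}(\mathcal F)\le b\qquad\text{and}\qquad d_i:=\frac1{[G_{\mathcal F\setminus\{i\}}]_{ii}}\le\frac{c_i}{a}\quad\text{for all }i\in\mathcal F.$$

For a general norm, two adjustments are needed. Each anchor is moved to the best nearby location, and borderline anchors may be dropped. Let $\mathcal F$ be $(128,256)$-stable.

*Cells and centers.* For $i\in\mathcal F$, let $h_i$ agree with $e_i$ on $\mathcal F$ and satisfy $(Yh_i)_v=0$ for $v\notin\mathcal F$. Diagonal dominance gives $\sum_i|h_i|\le\mathbf 1$, so the sets $\{|h_i|>1/2\}$ are disjoint. Flip the signs of coordinates so that $h_i$ is positive on its set. This changes neither the capacities nor the value of any design.

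The *cell* $\mathcal A_i$ is the component of $i$ in the graph on $\{h_i>1/2\}$ whose edges are the pairs with $Y_{uv}<0$, with conductances $|Y_{uv}|$. Let $r_i$ be the effective resistance in this component. Let $g_i=2h_i-1$ on $\mathcal A_i$ and $g_i=0$ elsewhere. The *ball* and the *center* of the cell are

$$\mathcal B_i=\{j\in\mathcal E\cap\mathcal A_i:\ r_i(i,j)\le8/c_i\},\qquad i^*\in\arg\min_{j\in\mathcal B_i}\sum_{v\in\mathcal A_i}\mu_v\,g_i(v)^2\,r_i(v,j).$$

*Removable anchors.* Let $\Lambda$ be the Schur complement of $Y$ onto $\mathcal F$, so that $\Lambda_{ii}=d_i$. An anchor is *loose* if $d_i\ge c_i/2048$. A set $\mathcal T$ of loose anchors is *removable* if

$$\sum_{i'\in\mathcal T\setminus\{i\}}|\Lambda_{ii'}|\le d_i/2\qquad\text{for all }i\in\mathcal T.$$

Subsets of removable sets are removable.

**Lemma 3.** *For fixed $a<b$, an $(a,b)$-stable set can be found in polynomial time. So can a removable set containing at least one eighth of the loose anchors.*

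*Proof.* See Appendix A.

We have $\mathrm{OPT}=0$ exactly when a feasible design contains every vertex with $\mu_v>0$. This can be checked directly, so assume $\mathrm{OPT}>0$. Every feasible design then satisfies $\lambda_{\max}(K(\mathcal D))\ge\sigma_-:=\min_{\mu_v>0}\mu_v/Y_{vv}$. The *grid* of scales starts at $2\operatorname{Tr}K(\emptyset)$ and halves until it reaches a value at most $\sigma_-/k$. It has polynomially many points. Put $C_1=3\cdot10^7$.

**Algorithm 1.** For each scale $\rho$ in the grid:

1. Compute a $(128,256)$-stable set $\mathcal F_\rho$, its centers, and a removable set $\mathcal T_\rho$ as in Lemma 3.
2. For one subset $\mathcal T\subseteq\mathcal T_\rho$ of each cardinality, put $\mathcal C=\{i^*:i\in\mathcal F_\rho\setminus\mathcal T\}$ and $t=k-|\mathcal C|$.
3. Whenever $t\ge0$, solve $\mathsf R(\mathcal C,4t)$ within a factor $2$. Add at most $t$ experiments to $\mathcal C$ by Lemma 2 with $\omega=4C_1$.

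Return the best design found.

**Theorem 1.** *There is an absolute constant $C$ such that, for every walk-summable prior, pool, budget $k$, and unitarily invariant norm $\Phi$, Algorithm 1 runs in polynomial time and returns a design with*

$$|\mathcal D|\le k\qquad\text{and}\qquad\Phi(K(\mathcal D))\le C\cdot\mathrm{OPT}.$$

*Proof.* See Appendix A, which gives $C<2\cdot10^{20}$.

The budget is met exactly because each cell either contains an optimal experiment or forces an eigenvalue of size $\rho$ in the optimal error. For the E-criterion, $\rho$ can be chosen above all these eigenvalues. Centers and removals are then unnecessary, and the constant is much smaller.

**Theorem 2.** *For $\Phi=\lambda_{\max}$, a design with $|\mathcal D|\le k$ and $\lambda_{\max}(K(\mathcal D))\le530\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* See Appendix A.

Enlarging the budget brings the ratio arbitrarily close to one. The enlargement involves neither $p$ nor the SNR, even logarithmically.

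**Theorem 3.** *For every $\Phi$ and $\epsilon\in(0,1]$, a design with $|\mathcal D|=O(k/\epsilon^2)$ and $\Phi(K(\mathcal D))\le(1+\epsilon)\mathrm{OPT}$ can be found in polynomial time. The implied constant is absolute.*

*Proof.* See Appendix A.

The next result shows the limits of Theorem 1. Its first part follows from the vertex cover reduction of [12].

**Proposition 2.** *(i) For $\Phi=\lambda_{\max}$, approximating (P) within any constant below $3/2$ is NP-hard.*

*(ii) If experiments may also measure differences $\theta_u-\theta_v$, then approximating (P) within $2^p$ is NP-hard for every $\Phi$, even when $R_\theta$ is a multiple of $I$. The same hardness holds for coordinate measurements under arbitrary priors.*

*Proof.* See Appendix A.

## 5 Examples

Let $L$ be the Laplacian of a connected weighted graph, and let $L_{-\mathcal D}$ be obtained by deleting the rows and columns in $\mathcal D$. Leader selection in noisy consensus and group current-flow centrality minimize $\operatorname{Tr}L_{-\mathcal D}^{-1}$ [9, 10]. Pinning control maximizes $\lambda_{\min}(L_{-\mathcal D})$ [11, 12]. Graph signal sampling maximizes $\lambda_{\min}(L+\gamma\sum_{v\in\mathcal D}e_ve_v^T)$ [13].

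In each case, enumerate the first selected vertex. What remains is an instance of (P) whose prior precision is positive definite with nonpositive off-diagonal entries. Theorems 1 and 2 therefore give constant-factor approximations for all three problems.

With noiseless experiments on all coordinates and $H=I$, the matrix $K(\mathcal D)$ is the residual of the Nyström approximation of $R_\theta$ [14]. Theorem 1 selects $k$ columns within a constant of the best $k$ columns, for any prescribed unitarily invariant norm. For comparison, volume sampling gives a factor $k+1$ in the trace norm for general PSD matrices [15].

### 5.1 Adding edges to a network

Consider adding $k$ edges of unit weight between arbitrary pairs of vertices, with parallel edges allowed, to minimize $\Phi(L^+)$. The spectral norm corresponds to maximizing the algebraic connectivity $\lambda_2$ [16]. The trace corresponds to minimizing the total effective resistance.

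**Corollary 1.** *In polynomial time, one can add $O(k/\epsilon^2)$ edges so that $\Phi(L^+)$ is within $1+\epsilon$ of the best value attainable with $k$ edges.*

*Proof.* See Appendix A.

The algorithm of [17] uses $O(k)$ weighted edges and reaches algebraic connectivity $\Omega(\lambda_{\rm opt}^2/\Delta)$, where $\Delta$ bounds the degrees. Corollary 1 reaches $\lambda_{\rm opt}/(1+\epsilon)$. Unlike [17], it does not allow a restricted list of candidate edges.

## 6 Related work

**Optimal experimental design.** Rounding the classical relaxation gives ratios that depend on $k/p$ when $k\ge p$ [18, 19, 20]. With a prior, $p$ can be replaced by an effective dimension [21], which grows with the SNR. Under partition constraints, A- and E-design are hard to approximate [22]. Greedy Bayesian design is analyzed in [1, 23, 24] for the reduction in error and in [25] for the risk. These works allow general observation vectors, which Proposition 2 rules out for a guarantee like ours.

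**Structured priors.** For attractive priors the A-criterion is supermodular [9, 26, 27]. This gives $1-1/e$ for the reduction in error, or a small error after enlarging the budget by the logarithm of the prior-to-target error ratio. Walk-summable models and signed precision graphs are studied in [28, 29]. For the smallest eigenvalue, [30] gives a submodular covering formulation that enlarges the budget, and [12] proves NP-hardness and proposes heuristics.

**Clustering.** Several ideas here come from metric clustering. Capacities play the role of the radii of Mettu and Plaxton [6]. Passing between two scales to meet the budget is modeled on Jain and Vazirani [7]. Constant ratios for all symmetric norms are known for clustering [8]. Those results do not apply to (P), where many weak experiments can jointly serve one coordinate and the objective depends on the spectrum of the error.

## 7 Conclusions

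For coordinate measurements under walk-summable priors, the approximability of A- and E-optimal design does not deteriorate with the SNR. After a set of anchors is fixed, every remaining experiment can be treated as one of bounded SNR, and the anchors can be charged to an optimal design. The best ratio for E-optimality lies between $3/2$ and $530$ unless P = NP, and its value is open. It is also open whether a plain exchange algorithm achieves a constant ratio, and whether the result extends to matroid constraints.

## A Proofs

### Proof of Proposition 1

Let $B$ be the comparison matrix of $R_\theta^{-1}$. It is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and $z=B^{-1}\mathbf 1>0$. The matrix $\operatorname{diag}(z)R_\theta^{-1}\operatorname{diag}(z)$ is diagonally dominant because $Bz>0$. Start with this matrix and $\mu_v=H_{vv}^2z_v^2$.

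Identify a noiseless experiment $j$ with the vertex $v(j)$. For a noisy one, add a new vertex $j$ with $\mu_j=0$, and add $\gamma_jz_{v(j)}^2(f_{v(j)}-f_j)^2$ to the quadratic form. Minimizing over a free $f_j$ removes this term, while setting $f_j=0$ leaves the precision of the experiment. The new terms preserve diagonal dominance and positive definiteness of the comparison matrix. ∎

### Standard facts

Fix an optimal design $\mathcal O$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K(\mathcal O)$, extended by zeros, and let $n(\rho)=|\{m:\sigma_m\ge\rho\}|$. Diagonal dominance means that, for some $\kappa_v\ge0$,

$$Q(f)=\sum_{u<v}|Y_{uv}|\big(f_u+\operatorname{sgn}(Y_{uv})f_v\big)^2+\sum_v\kappa_vf_v^2.\tag{4}$$

**(F1)** We have $|f|^T\bar Y|f|\le Q(f)$. Since $c_j$ is the minimum of $f^T(\bar Y+M/\rho)f$ subject to $f_j=1$, every $f$ satisfies

$$c_jf_j^2\le Q(f)+\|f\|_M^2/\rho.\tag{5}$$

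Doubling $\rho$ decreases $c_j$ by a factor of at most $2$. Similarly, $[G_{\mathcal S}]_{jj}$ is the maximum of $f_j^2/Q(f)$ over $X_{\mathcal S}$.

**(F2)** Suppose nonzero $\varphi_1,\dots,\varphi_m\in X_{\mathcal O}$ have disjoint supports and $\|\varphi_i\|_M^2\ge2\tau Q(\varphi_i)$. Then $\sigma_m\ge\tau$. Indeed, each term of (4) meets at most two supports, so $Q(\sum\alpha_i\varphi_i)\le2\sum\alpha_i^2Q(\varphi_i)$, and the Courant–Fischer theorem applies.

**(F3)** Let $P$ be $Y$ or $Y+M/\rho$. All principal submatrices of $\bar P$ have nonnegative inverses. This gives the maximum principle: if $y\ge0$ on $\mathcal S$ and $\bar Py\ge0$ off $\mathcal S$, then $y\ge0$. For $j\in\mathcal S$, let $\psi_j$ agree with $e_j$ on $\mathcal S$ and satisfy $P\psi_j=0$ off $\mathcal S$. Define $\bar\psi_j$ in the same way from $\bar P$. Comparing Neumann series gives $|\psi_j|\le\bar\psi_j$. Since $\bar P\mathbf 1\ge0$, the maximum principle gives $\sum_j\bar\psi_j\le\mathbf 1$.

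**(F4)** The Schur complement $\Lambda$ of $Y$ onto any set $\mathcal S$ is diagonally dominant, and $f_{\mathcal S}^T\Lambda f_{\mathcal S}\le Q(f)$ for every $f$.

### Proof of Lemma 1

Take $\psi_j,\bar\psi_j$ from (F3) with $P=Y+M/\rho$, and write $N=\bar P$. Clearly $f^\circ\in X_{\mathcal S}$. The maximum principle gives $\bar\psi_j\le c_jN^{-1}e_j\le\mathbf 1$, where the second inequality holds for every vertex $j$. Using $M\mathbf 1/\rho\le N\mathbf 1$ and the symmetry of $N$, we get

$$\frac1\rho\sum_v\mu_v\bar\psi_j(v)\le c_j,\qquad c_v\bar\psi_j(v)\le c_j\,c_v[N^{-1}]_{jv}\le c_j.$$

Put $a=\sum_j\bar\psi_j\le\mathbf 1$ and $b=\sum_jf_j^2\bar\psi_j$. Then $\sum_v\mu_vb_v\le\rho s$ and $c_vb_v\le s$. By Cauchy–Schwarz, $g_v^2\le a_vb_v\le b_v$. This proves the first two bounds in (2).

For the third, let $\mathcal U=\mathcal V\setminus\mathcal S$ and $W=\operatorname{diag}(\mu_va_v/\rho)_{v\in\mathcal U}$. The vector $y=\mathbf 1-a$ vanishes on $\mathcal S$. On $\mathcal U$ we have $Na=0$, so $(\bar Yy)_v\ge\mu_va_v/\rho$. Hence

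$$\bar Y_{\mathcal{UU}}^{-1}W\mathbf 1\le y_{\mathcal U}\le\mathbf 1.$$

The nonnegative matrix $\bar Y_{\mathcal{UU}}^{-1}W$ thus has spectral radius at most $1$, which means $W\preceq\bar Y_{\mathcal{UU}}$. By (F1), $\sum_v\mu_va_v(f_v^\circ)^2/\rho\le Q(f^\circ)$. Therefore

$$\frac{|(f^\circ)^TMg|}{\rho}\le\frac1\rho\sum_v\mu_v|f_v^\circ|\sqrt{a_vb_v}\le\sqrt{s\,Q(f^\circ)}.$$

Finally, $(f^\circ)^TPg=0$, so $Q(f)=Q(f^\circ)+Q(g)-2(f^\circ)^TMg/\rho$. This proves (2). Inequality (3) follows from $2\sqrt{sQ}\le\frac{\delta}{1+\delta}Q+\frac{1+\delta}{\delta}s$. ∎

### Proof of Lemma 2

Let $W=\operatorname{diag}(x_jc_j)$, extended by zeros, and let $\tau=\omega(t+1)$. After $h$ steps, let $Y_h$ be the restriction of $Y-hW/\tau$ to the vertices outside the current design, and restrict $W$ likewise. We maintain

$$Y_h\succ0,\qquad\operatorname{Tr}(WY_h^{-1})<\tau.$$

This holds for $h=0$ by hypothesis. It implies $Y'=Y_h-W/\tau\succ0$.

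If the restriction of $W$ is zero, stop. Otherwise let $B=W^{1/2}Y'^{-1}W^{1/2}$ have eigenvalues $b_i$. The eigenvalues of $W^{1/2}Y_h^{-1}W^{1/2}$ are $b_i/(1+b_i/\tau)$. By Cauchy–Schwarz,

$$(\operatorname{Tr}B)^2\le\sum_i\frac{b_i}{1+b_i/\tau}\cdot\sum_ib_i(1+b_i/\tau)<\tau\operatorname{Tr}B+\operatorname{Tr}B^2.$$

Deleting a vertex $j$ with $B_{jj}>0$ from $Y'$ decreases $\operatorname{Tr}(WY'^{-1})$ by $[B^2]_{jj}/B_{jj}$. Such vertices belong to $\mathcal E$, and the best one gives a decrease of at least $\operatorname{Tr}B^2/\operatorname{Tr}B$. Adding it to the design restores the invariant.

At the end, either $Y_t-W/\tau\succ0$ or $W$ vanishes outside $\mathcal D$. In both cases $f^TWf\le\omega Q(f)$ on $X_{\mathcal D}$. Thus $Q_x\le(1+\omega)Q$ on $X_{\mathcal D}\subseteq X_{\mathcal F}$, and (1) gives the claim. ∎

### Proof of Lemma 3

Start from $\mathcal F=\emptyset$. Add $j$ whenever $c_j[G_{\mathcal F}]_{jj}>b$, and remove $i$ whenever $c_i/d_i<a$. With $m=(a+b)/2$, consider the potential

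$$\det\big([Y^{-1}]_{\mathcal{FF}}\big)\prod_{i\in\mathcal F}\frac{c_i}{m}.$$

An addition multiplies it by more than $b/m$, and a removal by more than $m/a$. It starts at $1$. By Hadamard's inequality, its logarithm is bounded by a polynomial in the input length. The search therefore ends at a stable set after polynomially many steps.

Now suppose there are $\ell$ loose anchors. Give each pair of them weight $|\Lambda_{ii'}|(1/d_i+1/d_{i'})$. By (F4), the total weight is at most $\ell$. Color the loose anchors in sequence with four colors, each time minimizing the weight to earlier anchors of the same color. The monochromatic weight is then at most $\ell/4$. It equals $\sum_i\pi_i$, where $\pi_i$ sums $|\Lambda_{ii'}|/d_i$ over the other anchors of the color of $i$. At least $\ell/2$ anchors have $\pi_i\le1/2$, and at least $\ell/8$ of these share a color. They form a removable set. ∎

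### Proof of Theorem 1

The proof compares the relaxation with $\mathcal O$ through the following consequence of Lemma 1. Apply that lemma with $\mathcal S=\mathcal O$ and put $z_j=M^{1/2}\psi_j/\sqrt{c_j}$.

**Lemma 4** (Comparison). *Let $\beta_j\ge0$ for $j\in\mathcal O$. Suppose every $f\in X_{\mathcal F}$ vanishes where $\beta_j=0$ and satisfies*

$$Q(f^\circ)+\sum_{\beta_j>0}c_jf_j^2/\beta_j\le A\,Q_x(f).$$

*Then $K_{\mathcal F}(x)\preceq A\big(K(\mathcal O)+\sum_j\beta_jz_jz_j^T\big)$. Moreover, for $\mathcal J\subseteq\mathcal O$, the $m$-th largest eigenvalue of $\sum_{j\in\mathcal J}\beta_jz_jz_j^T$ is at most the $m$-th largest of the numbers $\rho\beta_j$, $j\in\mathcal J$.*

*Proof.* Write $b^TM^{1/2}f=b^TM^{1/2}f^\circ+\sum_j(b^Tz_j)\sqrt{c_j}f_j$. By (1) and Cauchy–Schwarz, its square is at most

$$\Big(b^TK(\mathcal O)b+\sum_j\beta_j(b^Tz_j)^2\Big)\,A\,Q_x(f).$$

This is the first claim. The first bound in (2) says that the matrix with columns $z_j$ has squared spectral norm at most $\rho$, which gives the second. ∎

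Fix a scale $\rho$, the set $\mathcal F=\mathcal F_\rho$, a removable set $\mathcal T$, and the corresponding $\mathcal C$ and $t$.

**Step 1: functions on cells.** Let $Q_i$ be the sum of the terms of (4) over the edges of the cell $\mathcal A_i$. Then $\sum_iQ_i\le Q$, and $(f_u-f_v)^2\le r_i(u,v)Q_i(f)$ for $u,v\in\mathcal A_i$. Note that $0\le g_i\le1$ and $g_i(i)=1$. We claim that, for every $\xi:\mathcal A_i\to[0,1]$,

$$Q(g_i)\le4d_i\le c_i/32,\qquad Q(\xi g_i)\le2Q_i(\xi)+2Q(g_i).\tag{6}$$

For the first bound, use $Q(h_i)=d_i$ and compare the terms of (4) for $g_i$ and $2h_i$. The comparison is immediate for terms inside $\mathcal A_i$. If $u\in\mathcal A_i$, $v\notin\mathcal A_i$, and $Y_{uv}\ne0$, then either $|h_i(v)|\le1/2$, or $h_i(v)>1/2$ and $Y_{uv}>0$. In both cases $g_i(u)\le2\big(h_i(u)+\operatorname{sgn}(Y_{uv})h_i(v)\big)$.

For the second bound, an edge of the cell satisfies $|\xi_ug_i(u)-\xi_vg_i(v)|\le|\xi_u-\xi_v|+|g_i(u)-g_i(v)|$. Multiplication by $\xi$ increases no other term of (4).

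For distinct $a,b\in\mathcal A_i$, we use the voltage in the cell that equals $1$ at $a$ and $0$ at $b$:

$$\xi^{a,b}(v)=\frac12+\frac{r_i(v,b)-r_i(v,a)}{2r_i(a,b)}\in[0,1],\qquad Q_i(\xi^{a,b})=\frac1{r_i(a,b)}.\tag{7}$$

**Step 2: $\operatorname{snr}(\mathcal C)\le C_1$.** Let $f\in X_{\mathcal C}$. For $i\notin\mathcal T$ we have $f_{i^*}=0$, so $c_if_i^2\le8Q_i(f)$. Hence $s_{\mathcal F\setminus\mathcal T}(f)\le8Q(f)$.

Split the restriction $f_{\mathcal F}$ into its parts on $\mathcal T$ and on $\mathcal F\setminus\mathcal T$. Removability, (F4), and $\Lambda\preceq2\operatorname{diag}(d)$ give

$$\tfrac12\sum_{i\in\mathcal T}d_if_i^2\le f_{\mathcal T}^T\Lambda_{\mathcal{TT}}f_{\mathcal T}\le2Q(f)+4\sum_{i\in\mathcal F\setminus\mathcal T}d_if_i^2\le\tfrac94Q(f).$$

The anchors in $\mathcal T$ are loose, so $s:=s_{\mathcal F}(f)\le(8+9216)Q(f)\le10^4Q(f)$. Apply Lemma 1 with $\mathcal S=\mathcal F$ and $\delta=1$. Since $\operatorname{snr}(\mathcal F)\le256$, every $j\in\mathcal E$ satisfies

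$$c_jf_j^2\le2\cdot256\,Q(f^\circ)+2s\le1024\,Q(f)+2050\,s\le C_1Q(f).$$

Thus $\operatorname{snr}(\mathcal C)\le C_1$, and the use of Lemma 2 in Algorithm 1 is valid.

**Step 3: counting cells.** Call a cell *clean* if it contains exactly one point of $\mathcal O$ and that point lies in its ball. Call it *crowded* if it contains at least two points of $\mathcal O$, and *deficient* otherwise.

For a deficient cell, take $\varphi=g_i$ if it contains no point of $\mathcal O$, and $\varphi=\xi^{i,j}g_i$ if it contains the single point $j\notin\mathcal B_i$. Then $\varphi\in X_{\mathcal O}$ and $\varphi(i)=1$. By (6) and (7), $Q(\varphi)\le c_i/4+c_i/16\le c_i/3$. So (5) gives $\|\varphi\|_M^2\ge2\rho Q(\varphi)$. By (F2), at most $n(\rho)$ cells are deficient. In particular,

$$|\mathcal F_\rho|\le k+n(\rho).\tag{8}$$

Suppose there are $z$ clean and $w$ crowded cells. Then $z+2w\le k$ and $|\mathcal F|\le z+w+n(\rho)$, so $k-z\le2(k-|\mathcal F|+n(\rho))$. Let $\mathcal J$ consist of the points of $\mathcal O$ in clean cells with $i\notin\mathcal T$, and let $\mathcal R=\mathcal O\setminus\mathcal J$. Since $t=k-|\mathcal F|+|\mathcal T|$,

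$$|\mathcal R|\le k-z+|\mathcal T|\le2\big(t+n(\rho)\big).\tag{9}$$

**Step 4: centers can replace $\mathcal J$.** Let $j\in\mathcal J$ lie in $\mathcal A_i$. Put $r=r_i(i^*,j)$ and $\beta_j=c_jr$. If $j=i^*$, then $\beta_j=0$ and every $f\in X_{\mathcal C}$ vanishes at $j$.

Suppose $j\ne i^*$ and let $\xi=\xi^{i^*,j}$. The triangle inequality gives $r\le16/c_i$, so $Q(g_i)\le1/(2r)$. By (6),

$$Q(\xi g_i)\le3/r,\qquad Q((1-\xi)g_i)\le3/r.$$

Also, $(1-g_i(j))^2\le r_i(i,j)Q(g_i)\le1/4$, so $g_i(j)\ge1/2$.

The vector $(1-\xi)g_i$ lies in $X_{\mathcal C}$ and is at least $1/2$ at $j$. Step 2 gives $c_j/4\le3C_1/r$, that is,

$$\beta_j\le12C_1.\tag{10}$$

The vector $\xi g_i$ lies in $X_{\mathcal O}$. By (7) and the choice of $i^*$, the average of $\xi$ with weights $\mu_vg_i(v)^2$ is at least $1/2$. Jensen's inequality gives $\|\xi g_i\|_M^2\ge\|g_i\|_M^2/4$. Next, (5) at $i$ and (6) imply $Q(g_i)\le\|g_i\|_M^2/\rho$. Then (5) at $j$ implies $\rho c_j\le8\|g_i\|_M^2$. Together,

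$$\frac{\|\xi g_i\|_M^2}{Q(\xi g_i)}\ge\frac{r\|g_i\|_M^2}{12}\ge\frac{\rho\beta_j}{96}.$$

These vectors have disjoint supports. By (F2), the $m$-th largest $\rho\beta_j$ is at most $192\sigma_m$. Lemma 4 now yields

$$\Phi\Big(\sum_{j\in\mathcal J}\beta_jz_jz_j^T\Big)\le192\,\mathrm{OPT}.\tag{11}$$

**Step 5: the value of the relaxation.** Set $\beta_j=1$ on $\mathcal R$ and $x=\mathbf 1_{\mathcal R}$. For $f\in X_{\mathcal C}$ and $j\in\mathcal J\cap\mathcal A_i$, we have $c_jf_j^2\le\beta_jQ_i(f)$. By (3) with $\delta=1$ and (10),

$$Q(f^\circ)+\sum_{\beta_j>0}\frac{c_jf_j^2}{\beta_j}\le(3+48C_1)Q(f)+5s_{\mathcal R}(f)\le C_2Q_x(f),$$

where $C_2=48C_1+5$. Suppose that $t\ge n(\rho)$. Then $|\mathcal R|\le4t$ by (9), so $x$ is feasible for $\mathsf R(\mathcal C,4t)$. By Lemmas 2 and 4 and (11), the design produced for this choice of $\rho$ and $\mathcal T$ has value at most

$$2(1+4C_1)C_2\big(193\,\mathrm{OPT}+\Phi(Z)\big),\qquad Z=\sum_{j\in\mathcal R}z_jz_j^T.\tag{12}$$

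Here $0\preceq Z\preceq\rho I$ and $\operatorname{rank}Z\le\min\{k,4t\}$.

**Step 6: choosing the scale.** We show that some choice made by the algorithm has $t\ge n(\rho)$ and $\Phi(Z)\le136\,\mathrm{OPT}$. Put $t_\rho=k-|\mathcal F_\rho|$. At the largest scale $n(\rho)=0$, so $t_\rho\ge n(\rho)$ by (8). If this inequality also holds at the smallest scale, use that scale with $\mathcal T=\emptyset$. Then $\Phi(Z)\le k\rho\le\sigma_-\le\mathrm{OPT}$.

Otherwise there are consecutive scales with $t_{2\rho}\ge n(2\rho)$ and $t_\rho<m:=n(\rho)$. By (8), $t_\rho\ge-m$, so $m\ge1$. Any PSD matrix of rank at most $m$ and spectral norm at most $\rho$ has $\Phi$-value at most OPT. There are two cases.

*Case $t_{2\rho}\le17m$.* Use scale $2\rho$ and $\mathcal T=\emptyset$. Then $Z$ has rank at most $68m$ and spectral norm at most $2\rho$. Splitting its spectrum into $68$ groups gives $\Phi(Z)\le136\,\mathrm{OPT}$.

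*Case $t_{2\rho}>17m$.* Now $|\mathcal F_\rho|-|\mathcal F_{2\rho}|>16m$, so more than $16m$ cells of $\mathcal F_\rho$ avoid $\mathcal F_{2\rho}$. For such a cell, $g_i\in X_{\mathcal F_{2\rho}}$. With $c_i$ taken at scale $\rho$, stability at scale $2\rho$, (F1), and (6) give

$$1\le[G_{\mathcal F_{2\rho}}]_{ii}\,Q(g_i)\le\frac{512}{c_i}\cdot4d_i.$$

Hence $i$ is loose, and $|\mathcal T_\rho|\ge2m$ by Lemma 3. Use scale $\rho$ and the subset $\mathcal T$ of size $m-t_\rho\le2m$. Then $t=m=n(\rho)$ and $\Phi(Z)\le4\,\mathrm{OPT}$.

By (12), the theorem holds with $C=658(1+4C_1)C_2<2\cdot10^{20}$. Every candidate has at most $|\mathcal C|+t=k$ experiments, and there are polynomially many candidates, each computed in polynomial time. ∎

### Proof of Theorem 2

Use a grid with the same range and ratio $1.01$. At each scale, compute an $(18,19)$-stable set $\mathcal F$ and put $t=k-|\mathcal F|$. If $t\ge0$, solve $\mathsf R(\mathcal F,t/38)$ within a factor $1.01$ and apply Lemma 2 with $\omega=1/2$. Return the best design. We analyze the scale with $\sigma_1<\rho\le1.01\sigma_1$.

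For $i\in\mathcal F$, define $h_i$ as in Section 4 and let $\varphi=\operatorname{sgn}(h_i)(3|h_i|-2)_+$. This applies an odd $3$-Lipschitz function to $h_i$, so (4) gives $Q(\varphi)\le9d_i\le c_i/2$. By (5), $\|\varphi\|_M^2\ge\rho Q(\varphi)>\sigma_1Q(\varphi)$, so $\varphi\notin X_{\mathcal O}$. Hence some $j(i)\in\mathcal O$ has $|h_i(j(i))|>2/3$. These points are distinct by (F3). Thus $t\ge0$, and the set $\mathcal R$ of remaining points of $\mathcal O$ has size at most $t$.

Let $\mathcal J=\{j(i):i\in\mathcal F\}\setminus\mathcal F$, and let $\Lambda'$ be the Schur complement of $Y$ onto $\mathcal F\cup\mathcal J$. For $j=j(i)\in\mathcal J$, put

$$\pi=\sum_{j'\in\mathcal J\setminus\{j\}}|\Lambda'_{jj'}|\big/\Lambda'_{jj}.$$

Row $j$ of $\Lambda'$ annihilates the restriction of $h_i$, and $|h_i|<1/3$ on $\mathcal J\setminus\{j\}$. Diagonal dominance gives $2/3<|h_i(j)|\le\pi/3+(1-\pi)$, so $\pi<1/2$. Also $\Lambda'_{jj}\ge1/[G_{\mathcal F}]_{jj}\ge c_j/19$. For $f\in X_{\mathcal F}$, (F4) therefore gives

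$$Q(f)\ge\tfrac12\sum_{j\in\mathcal J}\Lambda'_{jj}f_j^2\ge s_{\mathcal J}(f)/38.$$

With $x=\mathbf 1_{\mathcal R}/38$, it follows that $s:=s_{\mathcal O}(f)\le38Q_x(f)$. Lemma 1 with $\mathcal S=\mathcal O$ gives $\sqrt{Q(f^\circ)}\le\sqrt s+\sqrt{s+Q(f)}$. Since $\|f^\circ\|_M^2\le\rho Q(f^\circ)$,

$$\|f\|_M^2\le\rho\big(2\sqrt s+\sqrt{s+Q(f)}\big)^2\le\rho\big(2\sqrt{38}+\sqrt{39}\big)^2Q_x(f)\le345\rho\,Q_x(f).$$

The relaxation thus has value at most $345\rho$. The final ratio is at most $345\cdot1.01^2\cdot1.5<530$. ∎

### Proof of Theorem 3

Let $\delta=\epsilon/10$, $u=(1+2/\delta)k$, and $t=\lceil256u/\delta\rceil$. At every scale of the grid with $|\mathcal F_\rho|\le2k$, solve $\mathsf R(\mathcal F_\rho,u)$ within a factor $1+\delta$ and apply Lemma 2 with $\omega=\delta$. Each resulting design has at most $2k+t=O(k/\epsilon^2)$ experiments. Return the best one.

Put $\nu=\max\{\sigma_k,\sigma_1/k\}$ and consider the scale $\rho\in(\nu,2\nu]$. Then $\sigma_{k+1}<\rho$, so $|\mathcal F_\rho|\le2k$ by (8). Take $x=(1+2/\delta)\mathbf 1_{\mathcal O}$ and $\beta_j=\delta$ for all $j$. By (3), Lemma 4 applies with $A=1+\delta$ and gives

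$$K_{\mathcal F_\rho}(x)\preceq(1+\delta)\big(K(\mathcal O)+\delta Z\big),$$

where $Z$ has rank at most $k$ and spectral norm at most $2\nu$. For either value of $\nu$, this implies $\Phi(Z)\le2\,\mathrm{OPT}$. The final ratio is at most $(1+\delta)^3(1+2\delta)\le1+\epsilon$. ∎

### Proof of Proposition 2

(i) Let $L$ be the Laplacian of a cubic graph, a class on which vertex cover is NP-hard. Take $R_\theta^{-1}=L+\eta I$, $H=I$, noiseless experiments at all vertices, and $k<p$. A vertex cover of size at most $k$ has error $1/(3+\eta)$. A design that leaves an edge uncovered has error at least $1/(2+\eta)$, as the indicator of that edge shows. Choose $\eta>0$ small.

(ii) Take a set cover instance with $m$ elements and budget $q$. Introduce one coordinate for each element and each set. Let $R_\theta=\sigma^2I$, and let $H$ select the element coordinates. The experiments have unit noise and measure $\theta_S$ for each set $S$ and $\theta_a-\theta_S$ for each $a\in S$. Put $k=m+q$.

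A cover of size $q$ gives an estimator of each element coordinate with error variance $2$, so $\mathrm{OPT}\le2m$.

Conversely, view the differences in a feasible design as the edges of a graph. Suppose that every component containing an element also contains a direct measurement. Each such component uses at least as many experiments as it has vertices. These components therefore contain at most $q$ sets, and those sets cover all elements.

If there is no cover of size $q$, some component thus contains an element and no direct measurement. Its indicator vector shows that $\lambda_{\max}(K(\mathcal D))\ge\sigma^2/p$. A value of $\sigma^2$ with polynomially many bits gives the claimed gap.

For the last assertion, append the outcomes of all experiments to $\theta$, give them zero weight in $H$, and let the pool measure these new coordinates without noise. Choose $\sigma^2$ according to the enlarged dimension. ∎

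### Proof of Corollary 1

Fix a vertex $r$. Since $(f_u-f_v)^2\le2(f_u-f_r)^2+2(f_v-f_r)^2$, the Laplacian of any $k$ added edges is dominated by that of at most $4k$ edges incident to $r$. Such an edge is a coordinate measurement of unit precision under the prior precision $L_{-\{r\}}$. Let the pool contain $4k$ copies of each, and take $H=I$.

The pseudoinverse of the augmented Laplacian is $\Pi K(\mathcal D)\Pi$, where $K(\mathcal D)$ is padded with zeros at $r$ and $\Pi$ projects orthogonally to $\mathbf 1$. Repeat the proof of Theorem 3 with budget $k'=4k$ and the convex monotone objective $\Phi(\Pi K\Pi)$. Define $\nu$ from the eigenvalues $\sigma'_m$ of $\Pi K(\mathcal O)\Pi$, where $\mathcal O$ is optimal for this objective. Replace $\sigma_-$ by the average eigenvalue of $\Pi K(\mathcal E)\Pi$, which is positive and at most $\sigma'_1$.

Lemma 4 and (8) hold for any feasible $\mathcal O$. Interlacing gives $\sigma_{k'+1}\le\sigma'_{k'}<\rho$, so $|\mathcal F_\rho|\le2k'$ still holds. The remaining matrix inequalities survive conjugation by $\Pi$, and the same ratio follows. ∎
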